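# The Uniqueness of Weight-Balancing Flows for Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network with homogeneous activation functions, many settings of the weights compute the same function, and a gauge-fixing condition selects one of them. Saul (2023) attached to each regularizer a *weight-balancing flow*, under which the weights keep the balance that the regularizer prescribes. We ask whether any other learning rule could do the same. We consider *local* rules, in which each unit updates its incoming weights by a smooth, nondegenerate, but otherwise arbitrary function of those weights and their gradients. Our first result is a rigidity theorem. If a local rule preserves any gauge-fixing condition in a deep network, then beyond the first layer it is affine in the gradient. If its preconditioner is also symmetric, then there it is a weight-balancing flow, up to a fixed invariant term in the loss. The regularizer and the weight decay are not assumed; both are recovered from the rule. Our second result identifies which of these rules behave in the same way when a hidden unit is replaced by several clones. They are exactly the flows for the $\ell_{p,q}$-norm with $1/p+1/q=1$. Our third result treats optimizers with memory. They preserve balance only by passing every synapse's signal through one common linear filter, and under a regularity condition all their conservation laws are functions of additive charges.

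## 1 Introduction

Symmetry places strong constraints on learning in neural networks (Du et al., 2018; Kunin et al., 2021; Tanaka & Kunin, 2021). The best-known example arises at a rectified linear unit, whose incoming weights can be multiplied by any positive number if its outgoing weights are divided by the same number. One way to remove this gauge freedom is to choose the rescaling that minimizes a regularizer $\mathcal R(\mathbf W)$ (Stock et al., 2019; Saul, 2023). The weights are then said to be *balanced*.

Training can destroy this balance. Saul (2023) showed that it does not if the weights evolve by

$$\boxed{\frac{d}{dt}\left(W_{ij}\frac{\partial\mathcal R}{\partial W_{ij}}\right)=-W_{ij}\frac{\partial(\mathcal E+\lambda\mathcal R)}{\partial W_{ij}},}\tag{1}$$

where $W_{ij}$ is the weight from unit $j$ to unit $i$ and $\mathcal E$ is the training error. His main examples come from the $\ell_{p,q}$-norm,

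$$\mathcal R(\mathbf W)=\frac1q\sum_i\Big(\sum_j|W_{ij}|^p\Big)^{q/p},\tag{2}$$

and the case $p=q=2$ is gradient flow. He proposed eq. (1) as a canonical way to pair flows with regularizers. His theorem shows that this flow is sufficient to keep the gauge fixed. We ask whether it is necessary.

### 1.1 From flows back to regularizers

Some restriction is needed, since any rule can be followed by a global rebalancing step. We impose the restriction that eqs. (1–2) already satisfy: each unit sees only its own incoming weights and their gradients. We call such a rule *local*. It may be nonlinear in the gradient, it may differ from unit to unit, and it may decay the weights in any way.

Our first contribution, Theorem 2.2, is a converse to Saul's theorem. Suppose that a local rule keeps the weights on some surface defined by one equation per hidden unit. We assume nothing about the form of these equations. We prove that they must be balance conditions, each equating a sum over incoming weights with a sum over outgoing weights. We also prove that the rule must have the form of eq. (1), apart from three freedoms that the theorem lists.

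### 1.2 Inspiration from statistics

This converse leaves the choice of regularizer open. In statistics, a similar choice is settled by Chentsov's theorem, which singles out the Fisher metric by its invariance when outcomes are split into copies (Chentsov, 1982; Campbell, 1986). Networks have their own splitting operation, in which a hidden unit is replaced by clones that together have the same effect (Chen et al., 2016).

Our second contribution, Theorem 3.1, classifies the local rules that preserve a gauge and cannot distinguish a network from its cloned versions. Up to the unit of time and the value of $\lambda$, they form a one-parameter family, namely eqs. (1–2) with

$$\frac1p+\frac1q=1.\tag{3}$$

No norm appears in the hypotheses of this theorem.

Our third contribution concerns discrete steps, momentum, and adaptive learning rates, which Saul left for future work. Theorem 4.1 characterizes the local optimizers with memory that preserve a given balance. Theorem 4.2 describes all the conservation laws of regular local optimizers.

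Section 2 proves the converse theorem, section 3 studies cloning, and section 4 treats memory. Section 5 discusses the limits of these results.

## 2 Rigidity of local rules

Section 2.1 fixes notation, and section 2.2 states the theorem. Section 2.3 examines its hypotheses, section 2.4 compares it with earlier work, and section 2.5 proves it.

### 2.1 Preliminaries

We consider fully connected networks without biases, with layers $0,1,\dots,L$. Layer $0$ contains the inputs, layer $L$ contains the outputs, and $\mathcal H$ is the set of hidden units. By the *first layer* we mean layer $1$. We call a network *deep* if $L\ge3$ and every hidden layer has at least two units. We work in an open orthant of weight space, with coordinates $\omega_{ij}=\log|W_{ij}|$.

For an array $u=(u_{ij})$ indexed by edges, the *block* $u_i$ collects the entries on edges into unit $i$. Define

$$(\operatorname{div}u)_k=\sum_ju_{kj}-\sum_iu_{ik}\qquad(k\in\mathcal H).\tag{4}$$

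We call $u$ a *current* if $\operatorname{div}u=0$. The indicator of a path from an input to $k\in\mathcal H$ has divergence one at $k$ and zero elsewhere. Hence $\operatorname{div}$ has a linear right inverse, and the currents have codimension $|\mathcal H|$.

The *signal* of an error function is the array

$$Z_{ij}=W_{ij}\frac{\partial\mathcal E}{\partial W_{ij}}=\frac{\partial\mathcal E}{\partial\omega_{ij}}.$$

Since $\mathcal E$ is invariant under rescaling, $Z$ is a current. If we write $V_{ij}=\partial\mathcal R/\partial\omega_{ij}$, then balance means $\operatorname{div}V=0$, and eq. (1) reads $\dot V=-Z-\lambda V$.

Like Saul, we study guarantees that hold for every invariant error. The signal then ranges over all currents, because a current $Z$ is the signal of the invariant function $\sum_{ij}Z_{ij}\omega_{ij}$.

These signals also arise from data. Take leaky rectified units trained with dropout and squared error. Present a coordinate vector as input, keep one unit in each hidden layer, and let the target differ from the prediction at one output. The signal is then an arbitrary multiple of the indicator of one input-output path. These indicators span the currents, so at any nonzero weights a minibatch can produce any current.

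### 2.2 Local rules and slices

**Definition 2.1 (Local rules).** *A local rule is a system*

$$\dot\omega_i=X_i(\omega_i,Z_i),$$

*with one smooth map $X_i$ for each non-input unit, whose preconditioners $M_i(\omega_i)=-\partial_zX_i(\omega_i,0)$ are invertible. A slice is a nonempty smooth submanifold $\Sigma$ of codimension $|\mathcal H|$ in the coordinates $\omega$. The rule preserves $\Sigma$ if its velocity is tangent to $\Sigma$ at every point of $\Sigma$, for every current $Z$.*

A unit can compute its signal from its gradient and vice versa, so nothing is lost by writing the rule in terms of $Z$. Any nondegenerate gauge-fixing condition defines a slice.

**Theorem 2.2 (Rigidity).** *Suppose that a local rule on a deep network preserves a slice $\Sigma$, and let $\omega^0\in\Sigma$. Then there are smooth functions $V_{ij}(\omega_i)$, a real number $\lambda$, and a constant current $K$, with $K=0$ if $\lambda\ne0$, such that the following hold near $\omega^0$.*

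*(i) The slice is the set where $\operatorname{div}V=0$.*

*(ii) At every unit $i$ beyond the first layer, the functions $V_{ij}$ are coordinates for the block $\omega_i$, and for all signals the rule is*

$$\dot V_{ij}=-Z_{ij}-\lambda V_{ij}-K_{ij}.\tag{5}$$

*At units of the first layer, eq. (5) holds after summing over $j$.*

*(iii) If the preconditioners beyond the first layer are symmetric, then $V_{ij}=W_{ij}\,\partial\mathcal R/\partial W_{ij}$ for a regularizer $\mathcal R=\sum_i\mathcal R_i(\omega_i)$.*

In case (iii), eq. (5) is eq. (1), with the fixed invariant term $\sum_{ij}K_{ij}\omega_{ij}$ added to the error. Conversely, (ii) implies that $\frac{d}{dt}\operatorname{div}V=-\lambda\operatorname{div}V$, so every rule satisfying (ii) preserves the set in (i).

### 2.3 Analysis of the hypotheses

The theorem departs from eq. (1) in three ways, and each can occur.

- A constant current can be added to any signal.
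- The first layer has extra freedom. For a fixed positive definite matrix $P$, its weight vectors may follow $\dot w_i=-P\,\nabla_{w_i}\mathcal E$ while the other layers follow gradient flow. The usual balance then holds with $w_i^\top P^{-1}w_i$ in place of $\|w_i\|^2$.
- Without symmetry, $V$ need not be a gradient. An example is $V_{ij}=W_{ij}^2\sum_k|W_{ik}|$.

The assumptions on the network cannot be dropped. In a chain of single units, every edge receives the same signal. The nonlinear rule $\frac{d}{dt}W_{ij}^2=-\tanh Z_{ij}$ therefore preserves balance. With one hidden layer, each hidden unit can have its own value of $\lambda$.

### 2.4 Relation to previous work

Earlier work begins with a learning rule and finds its conservation laws. Marcotte et al. (2023) introduced a method based on Lie brackets to count these laws for gradient flow. It has been extended to given non-Euclidean metrics and to momentum (Marcotte et al., 2024). It has also been used to show that the quadratic balances are complete for the path parameterization of any feedforward ReLU network (Marcotte et al., 2025). Jacobs & Montúfar (2026) derive a balance equation for mirror flows. Two recent preprints compare gradient flow with finite steps and momentum (arXiv:2612.47272) and vary the activation function under gradient flow (arXiv:2612.50600).

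In Theorem 2.2 the rule itself is the unknown, and only a single invariant surface is assumed. We know of no earlier classification of this kind.

Two ideas in the proof have older counterparts. A constraint on sums forces linearity in Aczél & Wagner's (1980) characterization of weighted means. Commutators of elements whose supports meet in one factor are a standard tool for subgroups of direct products (Ribet, 1976).

### 2.5 Proof of rigidity

We use three lemmas. The first says that a signal at one unit can be completed to a current in two ways that do not interfere.

**Lemma 2.3 (Two Completions).** *Suppose that every hidden and output layer has at least two units. For each non-input unit $i$ there are linear maps $\mathsf A_i,\mathsf B_i$ from blocks at $i$ to currents, with the following properties. Both $\mathsf A_i(z)$ and $\mathsf B_i(z)$ have block $z$ at $i$. For all $z,z'$, no other unit has a nonzero block in both $\mathsf A_i(z)$ and $\mathsf B_i(z')$.*

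*Proof.* Choose $i'\ne i$ in the same layer. If $i$ is hidden, also choose distinct units $k,k'$ in the next layer. Put $s=\sum_jz_j$.

For $\mathsf A_i(z)$, place the block $z$ at $i$ and the block $-z$ at $i'$. If $i$ is hidden, place $s$ on the edge $i\to k$ and $-s$ on the edge $i'\to k$. This is a current, and it uses only the blocks of $i$, $i'$, and $k$.

For $\mathsf B_i(z)$, place $z$ at $i$. Supply each hidden parent $j$ with the amount $z_j$ along a fixed path from an input. If $i$ is hidden, send $s$ to an output along a fixed path through $k'$. This current does not use the blocks of $i'$ or $k$. □

For use in section 4, we allow the entries of a current to lie in a Banach space $\mathcal X$, with dual $\mathcal X^*$. Lemma 2.3 holds for such currents with the same proof. In this section $\mathcal X=\mathbb R$.

**Lemma 2.4 (Linearity).** *Under the hypothesis of Lemma 2.3, let $f_i$ be continuous real functions of the blocks, with $f_i(0)=0$. Suppose that $\sum_if_i(u_i)=0$ for all small currents $u$. Then there are $c_k\in\mathcal X^*$, with $c_k=0$ for $k\notin\mathcal H$, such that near zero*

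$$f_i(u_i)=\sum_j(c_i-c_j)(u_{ij}).\tag{6}$$

*If the hypothesis holds for all currents, then eq. (6) holds everywhere.*

*Proof.* Apply the hypothesis to $\mathsf A_i(z)$, to $\mathsf B_i(z')$, and to their sum. Subtract the first two equations from the third. All units other than $i$ cancel, leaving

$$f_i(z+z')=f_i(z)+f_i(z').$$

By continuity, $f_i$ is linear. The functional $\sum_if_i$ vanishes on the kernel of $\operatorname{div}$, so it equals $\sum_{k\in\mathcal H}c_k((\operatorname{div}u)_k)$ for some $c_k\in\mathcal X^*$. Collecting terms by block gives eq. (6). □

**Lemma 2.5 (Common Filter).** *In a deep network, let $\phi_{ij}(u_i)$ be continuous real functions that vanish at zero. Suppose that $\operatorname{div}\phi(u)=0$ for all small currents $u$. Then there is a single $\kappa\in\mathcal X^*$ such that, near zero, $\phi_{ij}(u_i)=\kappa(u_{ij})$ at all units beyond the first layer. In the first layer this holds after summing over $j$. If the hypothesis holds for all currents, then the conclusion holds everywhere.*

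*Proof.* First suppose that there are at least two outputs. Fix a hidden unit $k$ in layer $\ell$, and apply Lemma 2.4 to the equation $(\operatorname{div}\phi)_k=0$. Only $k$ and the units of layer $\ell+1$ contribute to this equation. Hence $c_i=c_j$ on every edge into any other unit.

Working forward from the inputs, we find that $c$ vanishes on layers up to $\ell$, except at $k$. Working backward from the outputs, we find that it vanishes on all later layers. With $\kappa_k=c_k$, eq. (6) becomes

$$\phi_{ik}(u_i)=\kappa_k(u_{ik}),\qquad\sum_j\phi_{kj}(u_k)=\sum_j\kappa_k(u_{kj}).\tag{7}$$

Now suppose that there is one output $o$. Delete it and regard layer $L-1$ as the output layer. Every current of the smaller network extends uniquely to the original one, so eq. (7) holds for hidden $k$ in layers up to $L-2$. For $j$ in layer $L-1$, the hypothesis then gives

$$\phi_{oj}(u_o)=\sum_k\kappa_k(u_{jk}).$$

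The blocks of layer $L-1$ can be chosen freely, and the left side depends only on their sums. So the $\kappa_k$ in layer $L-2$ coincide, and eq. (7) holds in layer $L-1$ as well.

In either case, compare the two equations in eq. (7) at a hidden unit beyond the first layer. We find that $\kappa_j=\kappa_k$ whenever $j$ and $k$ are adjacent hidden units. Since $L\ge3$, the hidden units form a connected graph, and all the $\kappa_k$ agree. □

*Proof of Theorem 2.2.* Let $G_i=M_i^{-1}$, and let $M$ be the block-diagonal matrix with blocks $M_i$. Define the one-forms

$$\theta_{ij}=(G_i\,d\omega_i)_j,\qquad\nu_k=(\operatorname{div}\theta)_k.\tag{8}$$

Differentiating the tangency condition at $Z=0$ shows that $MZ$ is tangent to $\Sigma$ for every current $Z$. By counting dimensions,

$$T\Sigma=\{MZ:\operatorname{div}Z=0\}=\bigcap_k\ker\nu_k.\tag{9}$$

Every block extends to a current, so the projection of $\Sigma$ to each $\omega_i$ is a submersion. Hence an identity that involves only $\omega_i$ and holds on $\Sigma$ holds throughout a neighborhood of $\omega_i^0$.

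**Step 1: the rule is affine.** At a point of $\Sigma$, put

$$\phi_{ij}(z)=\theta_{ij}\big(X_i(\omega_i,z)-X_i(\omega_i,0)\big).$$

By eq. (9), $\phi$ maps currents to currents. Its derivative at zero is minus the identity, so Lemma 2.5 applies with $\kappa=-1$. Thus $\phi_{ij}(z)=-z_j$ beyond the first layer, and the summed identity holds in the first layer.

**Step 2: the forms are closed.** Since $\nu_k$ vanishes on $T\Sigma$, so does $d\nu_k$. Suppose there are at least two outputs, and evaluate $d\nu_k$ on the tangent vectors $M\mathsf A_i(z)$ and $M\mathsf B_i(z')$. Each term of $d\nu_k$ involves the variables of one block, and only block $i$ can be nonzero in both vectors. The vectors $M_iz$ and $M_iz'$ are arbitrary. Taking $i$ to be a child of $k$, and then $k$ itself, we obtain

$$d\theta_{ik}=0,\qquad\sum_jd\theta_{kj}=0.\tag{10}$$

If there is one output $o$, use the completions of the network with $o$ deleted, extended to the full network. For $k$ in layers up to $L-2$, the form $\nu_k$ does not involve the block of $o$, so eq. (10) follows as before. For $j$ in layer $L-1$ we then have $d\theta_{oj}=-d\nu_j$. This vanishes on $T\Sigma$, which projects onto the block of $o$, so $d\theta_{oj}=0$.

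**Step 3: the slice is a balance condition.** By the Poincaré lemma, $\theta_{ij}=dV_{ij}(\omega_i)$ beyond the first layer. The Jacobian of $V_i$ is $G_i$, so these functions are coordinates.

In the first layer, $\sum_j\theta_{ij}=dr_i$ for some function $r_i(\omega_i)$. Integrating along the direction $(1,\dots,1)$, choose $\mathcal R_i$ with $\sum_j\partial\mathcal R_i/\partial\omega_{ij}=r_i$, and set $V_{ij}=\partial\mathcal R_i/\partial\omega_{ij}$.

Now $\nu=d(\operatorname{div}V)$. By eq. (9), $\Sigma$ is locally a level set of $\operatorname{div}V$. Adding constants to $V$ makes it the zero level, which proves (i).

**Step 4: the decay term.** Let $D_{ij}(\omega_i)$ be the value of $\dot V_{ij}$ at zero signal. Then $\operatorname{div}D=0$ on $\Sigma$. Write $V^0,D^0$ for the values at $\omega^0$; both are currents.

For small $u_i$, choose $\omega_i(u_i)$ continuously, with $\omega_i(0)=\omega_i^0$, so that $V_i=V_i^0+u_i$. In the first layer we require only the sum of these equations, which can be arranged because $dr_i\ne0$. If $u$ is a small current, then $\omega(u)\in\Sigma$. So Lemma 2.5 applies to $D(\omega(u))-D^0$. Writing $\kappa=-\lambda$, we obtain

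$$D_{ij}=-\lambda V_{ij}-K_{ij}$$

beyond the first layer, where $K=-\lambda V^0-D^0$ is a current.

On $\Sigma$, the array $D+\lambda V+K$ is a current that vanishes beyond the first layer. Its sum over each first-layer block therefore vanishes too. This identity involves one block, so it holds near $\omega^0$. Together with Step 1, this proves (ii). If $\lambda\ne0$, replace $V$ by $V+K/\lambda$ to remove $K$.

**Step 5: the regularizer.** If $G_i=\partial V_i/\partial\omega_i$ is symmetric, then $V_i$ is locally the gradient of a function $\mathcal R_i(\omega_i)$. In the first layer this holds by construction, since the added constants only add linear terms to $\mathcal R_i$. This proves (iii). □

## 3 Width and regularization

We now ask for one rule that can be used in networks of every width. Section 3.1 states the classification, section 3.2 proves it, and section 3.3 describes the nearby rules that fail to preserve a gauge.

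### 3.1 Cloning

A local rule is *uniform* if all units with the same fan-in, in all networks, use the same map $X(\omega,z)$, and if this map commutes with permutations of the incoming edges. It is *descending* if $z^\top Mz>0$ for all $z\ne0$.

To *clone* a hidden unit $m$ times, replace it by $m$ copies. Multiply the incoming weights of each copy by $a_m>0$ and its outgoing weights by $b_m=1/(ma_m)$. The network's function is unchanged. Each copied edge receives $1/m$ of the original signal, and all other signals stay the same.

A uniform rule *commutes with cloning* if there are factors $a_m$, depending only on $m$, with the following property. For all networks, weights, and currents, each edge of the cloned network has the same velocity $\dot\omega$ as the edge it came from. Cloning before training then gives the same result as cloning afterward.

**Theorem 3.1 (Conjugate Exponents).** *For a uniform, descending local rule, the following are equivalent.*

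*(a) The rule commutes with cloning, and in every deep network it preserves a slice that is closed as a subset of $\omega$-space.*

*(b) Up to a constant rescaling of time, the rule is given by eqs. (1–2), with $\lambda\in\mathbb R$, $1<p<\infty$, and $1/p+1/q=1$.*

In this family, the factor multiplying $\partial\mathcal E/\partial W_{ij}$ in $\dot W_{ij}$ is of order $|W_{ij}|^{2-p}$ as that one weight tends to zero, at any unit with at least two incoming edges. Gradient flow is thus the only member for which this factor has a finite, nonzero limit.

Eq. (3) also occurs in generalization theory, where it bounds the region in which the $\ell_{p,q}$-norm controls capacity independently of width (Neyshabur et al., 2015). For $p=q=2$, splitting of homogeneous units has been studied by Zhang et al. (2025).

### 3.2 Proof of the classification

We drop the index of the unit and write $w_j=e^{\omega_j}$. For nonzero real $p,q$, define

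$$\rho=\Big(\sum_jw_j^p\Big)^{q/p},\qquad\pi_j=\frac{w_j^p}{\sum_kw_k^p}.$$

These are Saul's per-unit regularizer and stochastic matrix. For eq. (2) we have $V_j=\rho\pi_j$. Since $w_j=\pi_j^{1/p}\rho^{1/q}$, the map $\omega\mapsto V$ is a diffeomorphism onto the positive orthant.

The next lemma adapts the argument of Chentsov and Campbell. Here the exponents must also be derived.

**Lemma 3.2 (Invariant Preconditioners).** *Suppose that a uniform, descending local rule commutes with cloning. Then there are nonzero reals $p,q$ with $1/p+1/q=1$, and constants $\alpha,\beta>0$ and $\mu\in\mathbb R$, such that for every fan-in*

$$M^{-1}=\rho\,\big[\alpha(\operatorname{diag}\pi-\pi\pi^\top)+\beta\,\pi\pi^\top\big],\qquad X(\omega,0)=-\mu\mathbf 1.\tag{11}$$

*Proof.* Write $G(w)=M^{-1}$ and $F(w)=X(\omega,0)$. Evaluate the cloning identity, and its derivative in the signal, at zero signal. At the cloned unit this gives

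$$G(a_mw)=G(w)/m,\qquad F(a_mw)=F(w).\tag{12}$$

At a child of the cloned unit, one entry $w_j$ is replaced by $m$ copies of $b_mw_j$. Call the new vector $\tilde w$. Let $J$ be the matrix that repeats entry $j$, and let $S$ be the matrix that divides it equally among the copies. Then $M(\tilde w)S=JM(w)$ and $J^\top S=I$. Hence

$$G(w)=J^\top G(\tilde w)J,\qquad F(\tilde w)=JF(w).\tag{13}$$

For fan-in one, put $\varphi(x)=\log G(e^x)$. Eq. (12) gives $\varphi(x+\log a_m)=\varphi(x)-\log m$. Thus $a_m\ne1$ for $m\ge2$, and by continuity

$$\lim_{x\to\infty}\frac{\varphi(x)}{x}=-\frac{\log m}{\log a_m}.$$

Call this limit $q$. It is nonzero and independent of $m$, so $a_m=m^{-1/q}$. These factors generate a dense subgroup of the positive reals. Therefore $G(tw)=t^qG(w)$ and $F(tw)=F(w)$ for all $t>0$ and every fan-in.

At the vector $\mathbf 1\in\mathbb R^n$, permutation symmetry gives $G=e_nI+f_n\mathbf 1\mathbf 1^\top$ and $F=-\mu_n\mathbf 1$ for some scalars $e_n,f_n,\mu_n$.

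Suppose that $q=1$, so that $b_2=1$. Applying eq. (13) at $\mathbf 1\in\mathbb R^3$ gives

$$G=e_4\operatorname{diag}(v)+f_4vv^\top,\qquad v=(2,1,1)^\top.$$

This matrix is permutation invariant only if $e_4=f_4=0$, which is impossible. So $q\ne1$. Define $p$ by eq. (3); then $b_m=m^{-1/p}$.

Now suppose that $\pi_j=m_j/n$ for positive integers $m_j$. Clone each parent $j$ exactly $m_j$ times. The new weight vector is $t\mathbf 1\in\mathbb R^n$, with $t^q=\rho\,n^{-q/p}$. Repeated use of eq. (13) gives

$$G(w)=\rho\,n^{-q/p}\big[ne_n\operatorname{diag}\pi+n^2f_n\pi\pi^\top\big],\qquad F(w)=-\mu_n\mathbf 1.$$

This is eq. (11), with constants that depend only on $n$.

For $n,n'\ge2$, the uniform distribution on $n$ points can be written with denominator $n$ or $nn'$. The constants for $n$ and $nn'$ therefore agree, and so do those for $n$ and $n'$. By continuity, eq. (11) holds for all $w$. Finally, $\alpha,\beta>0$ because the rule is descending. □

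*Proof of Theorem 3.1.* Assume (a). From the identities

$$d\rho=q\rho\,(\pi\cdot d\omega),\qquad d\pi_j=p\pi_j(d\omega_j-\pi\cdot d\omega),$$

and from eq. (11), the forms in eq. (8) satisfy

$$\theta_j=\frac\alpha p\,\rho\,d\pi_j+\frac\beta q\,\pi_j\,d\rho,\qquad d\theta_j=\Big(\frac\alpha p-\frac\beta q\Big)\,d\rho\wedge d\pi_j.\tag{14}$$

For fan-in at least two, $d\rho\wedge d\pi_j$ never vanishes. By eq. (10), the existence of a preserved slice forces $\alpha/p=\beta/q$. Call this common value $\tau$. Then $p$ and $q$ have the same sign, and eq. (3) shows that both exceed one. Thus $\tau>0$ and $\theta_j=\tau\,dV_j$, where $V_j=\rho\pi_j$.

It remains to show that the rule is affine at all weights. Fix $d\ge2$, and take a deep network with two outputs of fan-in $d$. By eq. (9), the slice meets each level set of $\operatorname{div}V$ in a relatively open set. The level sets are convex in the coordinates $V$, and the slice is closed. So it contains an entire level set.

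On this level set, the block of one output takes every positive value. To see this, add a current that moves that block to the desired value. Then restore positivity elsewhere by adding large multiples of all paths to the other output.

Step 1 of section 2.5 now gives $X(\omega,z)=-\mu\mathbf 1-M(\omega)z$ for all $\omega$ and $z$. The case $d=1$ follows by cloning the single parent. Hence $\tau\dot V=-Z-\tau q\mu V$, which is (b).

Conversely, assume (b) and take $a_m=m^{-1/q}$, so that $b_m=m^{-1/p}$. Cloning divides both $V$ and $Z$ by $m$ on copied edges and leaves them unchanged elsewhere. It therefore commutes with $\dot V=-Z-\lambda V$. The set $\operatorname{div}V=0$ is a closed slice, and this flow preserves it. □

### 3.3 Rules that lose the gauge

Cloning alone allows any ratio of $\alpha$ to $\beta$. For every ratio but one, only the balance between whole layers survives.

**Proposition 3.3 (Steering).** *Consider a deep network with at least two outputs, trained by $\dot\omega_i=-MZ_i$. Let $M$ be given by eq. (11), for any $p,q,\alpha,\beta>0$ with $\alpha/p\ne\beta/q$. Let $N_\ell$ be the sum of $\rho_i$ over layer $\ell$. Then one network can be steered to another in the same orthant by a finite sequence of constant currents if and only if they have the same differences $N_\ell-N_{\ell+1}$ for $1\le\ell<L$.*

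*Proof.* By eq. (14), $\dot\rho_i=-(q/\beta)\sum_jZ_{ij}$. A current has the same total in every layer, so the differences are conserved. In the coordinates $(\rho_i,\pi_i)$ their level sets are convex, of codimension $L-1$.

We use the Chow–Rashevskii theorem (Chow, 1939). It states that if a family of smooth vector fields on a connected manifold is closed under negation, and spans each tangent space together with its iterated brackets, then its integral curves can be concatenated to join any two points.

At a given point, a covector that annihilates all the fields $MZ$ has the form $\eta=\sum_kc_k\nu_k$. Keeping the $c_k$ constant, we obtain a one-form that annihilates these fields everywhere. Therefore

$$\eta\big([M\mathsf A_i(z),M\mathsf B_i(z')]\big)=-\sum_j(c_i-c_j)\,d\theta_{ij}(M_iz,M_iz').$$

Suppose that these values all vanish at the given point. Then eq. (14) gives $d\rho_i\wedge\sum_j(c_i-c_j)\,d\pi_{ij}=0$. The only linear relation among $d\rho_i$ and the $d\pi_{ij}$ is $\sum_jd\pi_{ij}=0$, so $c$ is constant on each hidden layer. Such covectors form a space of dimension $L-1$. The fields and their brackets thus span the tangent space of the level set. □

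As an example, use the regularizer in eq. (2), with $p,q>1$, as the potential of an ordinary mirror flow. This flow is preconditioned by the inverse Hessian of $\mathcal R$ in the weights, and it has $(\alpha,\beta)=(p-1,q-1)$. Saul's flow uses the Hessian in the log-weights, and it has $(\alpha,\beta)=(p,q)$. When $p\ne q$ and there is no weight decay, the mirror flow has exactly $L-1$ independent conservation laws, whereas the weight-balancing flow has $|\mathcal H|$.

## 4 Learning with memory

Practical optimizers take finite steps and keep running averages. Section 4.1 determines when they preserve a given balance, and section 4.2 describes their conservation laws in general.

Let $\mathbb T$ be a finite set of steps or a compact interval of time. Let $\mathcal X$ be the Banach space of continuous real functions on $\mathbb T$. A *history* $u$ assigns an element of $\mathcal X$ to each edge, recording the signal there. The histories produced by invariant errors are the $\mathcal X$-valued currents.

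In a *local optimizer*, each unit has a finite-dimensional state that contains its weights and any buffers. Its final state is a function $\Psi_i(s_i,u_i)$ of its initial state and its own history. As long as the weights stay nonzero, this covers momentum, Adam, learning-rate schedules, and weight decay.

### 4.1 Balanced optimizers

Fix a regularizer $\mathcal R=\sum_i\mathcal R_i$, where $\mathcal R_i$ depends on the incoming weights of unit $i$. Assume that $V_{ij}=W_{ij}\,\partial\mathcal R/\partial W_{ij}$ is continuous.

**Theorem 4.1 (Balanced Optimizers).** *Run a local optimizer on a deep network from a fixed initial state, and suppose that its final weights depend continuously on the history. The final network is balanced for every small current $u$ if and only if, for all small histories,*

$$V_{ij}^{\mathrm{final}}=\bar V_{ij}-\int_{\mathbb T}u_{ij}(t)\,d\zeta(t).\tag{15}$$

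*Here $\bar V$ is a fixed current, and $\zeta$ is a fixed signed measure shared by all edges. In the first layer, eq. (15) is required only after summing over $j$. The same holds with the word "small" removed throughout.*

*Proof.* Suppose that the final network is balanced, and let $\bar V$ be the final value for the zero history. Apply Lemma 2.5 to $V^{\mathrm{final}}-\bar V$, and represent $-\kappa$ by a measure using the Riesz theorem. For the converse, take the divergence of eq. (15). □

Momentum and schedules are therefore compatible with exact balance when they act on $Z$ and $V$. An example is the update

$$P\leftarrow\gamma P+Z,\qquad V\leftarrow(1-\eta_t\lambda)V-\eta_tP,$$

started from $P=0$ and balanced weights, and run while $V$ remains positive. Local adaptivity is excluded, because the measure $\zeta$ cannot depend on the data or on the edge.

For a single step, eq. (15) reads $V^{\mathrm{final}}=\bar V-\eta Z$. For the $\ell_{p,q}$-norm we also have $V\ge0$. So a continuous local step that preserves balance for gradients of every size must have $\eta=0$. Any useful exact local discretization must therefore restrict the size of the gradients.

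### 4.2 Additive charges

We now drop the regularizer. Fix an initial state $s^0$ and a reference current $\bar u$, and put $y^0=\Psi(s^0,\bar u)$. Call the optimizer *regular* there if each $\Psi_i$ is $C^1$, its derivative in $s_i$ is invertible, and its derivative in $u_i$ is onto. The last condition says that signals can move the state in every direction.

A *conservation law* is a $C^1$ function $h$ of the final state whose value does not depend on the data. Precisely, we require

$$h(\Psi(s,\bar u+u))=h(\Psi(s,\bar u))$$

for all $s$ near $s^0$ and all small currents $u$. This includes quantities that decay at a known rate, such as the imbalances under eq. (1).

An *additive charge* is a function $\sum_i\chi_i(y_i)$ for which there are $c_k\in\mathcal X^*$, vanishing for $k\notin\mathcal H$, such that

$$\chi_i(\Psi_i(s_i,\bar u_i+u_i))=\chi_i(\Psi_i(s_i,\bar u_i))+\sum_j(c_i-c_j)(u_{ij})\tag{16}$$

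for all $s_i$ near $s_i^0$ and all small $u_i$. Here $c$ plays the role of a time-dependent generator of rescalings. Summing eq. (16) over $i$ shows that every additive charge is a conservation law.

**Theorem 4.2 (Additive Charges).** *Suppose that every hidden and output layer has at least two units. Then every conservation law of a regular local optimizer is, near $y^0$, a function of finitely many additive charges.*

*Proof.* Throughout, states are near their reference values and perturbations of the history are small. Define local diffeomorphisms of the final states by

$$g_i^{u_i}=\Psi_i(\cdot,\bar u_i+u_i)\circ\Psi_i(\cdot,\bar u_i)^{-1},$$

and let $g^u$ be their product. Then $g_i^0$ is the identity, and $h\circ g^u=h$ whenever $u$ is a current.

**Step 1: histories add.** We claim that for all histories $u,v$, whether or not they are currents,

$$h(g^vg^uy)=h(g^{u+v}y).\tag{17}$$

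Fix $i$, and put $a=\mathsf A_i(u_i)$ and $b=\mathsf B_i(v_i)$. These are currents, so

$$h(g^bg^ay)=h(y)=h(g^{a+b}y).$$

At each unit $k\ne i$, one of $a_k,b_k$ vanishes. Both $g^bg^ay$ and $g^{a+b}y$ therefore have the state $g_k^{a_k+b_k}y_k$ there. By the inverse function theorem, we can choose $y_k$ to make this any state near $y_k^0$.

Thus, whatever the states of the other units, replacing $g_i^{v_i}g_i^{u_i}y_i$ by $g_i^{u_i+v_i}y_i$ does not change $h$. Making this replacement at each unit in turn proves eq. (17).

**Step 2: periods.** Put $\tilde h(x)=h(g^xy^0)$. By regularity, the map $u_i\mapsto g_i^{u_i}y_i^0$ has a $C^1$ local right inverse $\sigma_i$, with $\sigma_i(y_i^0)=0$ and with values in a finite-dimensional subspace. Write $\sigma=(\sigma_i)$. Eq. (17) gives $h(g^xy)=\tilde h(x+\sigma(y))$, and hence

$$\tilde h(x+\sigma(g^vy))=h(g^xg^vy)=\tilde h(x+v+\sigma(y)).$$

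Define $\delta(y,v)=\sigma(g^vy)-\sigma(y)-v$. Choose a small $r>0$, and then a small connected neighborhood $U$ of $(y^0,0)$ on which $\|\delta\|<r$. We have shown that

$$\tilde h(x+\delta(y,v))=\tilde h(x)\qquad\text{for }\|x\|<2r,\ (y,v)\in U.$$

Differentiate with respect to $(y,v)$. The point $x+\delta$ can be any point of the ball of radius $r$. So for every $x'$ in this ball, $d\tilde h(x')\circ d\delta=0$ throughout $U$. Since $\delta(y^0,0)=0$, the functional $d\tilde h(x')$ annihilates every value of $\delta$ on $U$.

**Step 3: the charges.** Let $\Lambda$ be the span of the functionals $d\tilde h(x')$ with $\|x'\|<r$. Every $\xi\in\Lambda$ satisfies

$$\xi(\sigma(g^vy))=\xi(\sigma(y))+\xi(v).\tag{18}$$

Taking $y=y^0$ shows that $\xi$ is determined by its values on the range of $\sigma$. Hence $\Lambda$ is finite-dimensional.

For a current $a$, eq. (17) gives $\tilde h(x+a)=h(g^ag^xy^0)=\tilde h(x)$. So each $\xi\in\Lambda$ vanishes on currents, and its blocks $\xi_i$ have the form of eq. (6). Put $\chi_i=\xi_i\circ\sigma_i$. Taking $v$ supported on block $i$ in eq. (18) gives eq. (16). Thus $\xi\circ\sigma$ is an additive charge.

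Finally, let $\xi^1,\dots,\xi^n$ be a basis of $\Lambda$. On the ball of radius $r$, the function $\tilde h$ is constant along any segment on which all the $\xi^k$ are constant. So $\tilde h$ is a function of $\xi^1,\dots,\xi^n$. Since $h=\tilde h\circ\sigma$, the theorem follows. □

This proof uses the architecture only through Lemma 2.3 and the right inverse of $\operatorname{div}$. It therefore also covers networks with biases, regarded as weights from a constant input. For such ReLU networks, with input and hidden widths at least two, Grillo & Montúfar (2026) show that the maximal rank of the Jacobian of the outputs is the number of parameters minus $|\mathcal H|$. Where this rank is attained, squared-error minibatches produce every current without dropout.

## 5 Discussion

These results give a precise sense in which the pairing of flows and regularizers is canonical. A local rule with a symmetric preconditioner that keeps any gauge fixed carries its own regularizer, and beyond the first layer it is the weight-balancing flow for that regularizer. If it also treats all widths consistently, then the regularizer comes from an $\ell_{p,q}$-norm with conjugate exponents.

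Three limits should be kept in mind. First, the conclusions of Theorems 2.2 and 4.2 hold near a point, and we have not studied weights that change sign. Second, our hypotheses concern all invariant errors, and a particular data set may admit further conserved quantities. Third, locality excludes methods that couple the units of a layer, such as matrix preconditioning and orthogonalized updates. It also excludes methods that read the activations directly.

The third limit suggests the next question. Two adjacent layers both observe the total signal through each hidden unit that they share, so the analog of Lemma 2.3 fails for whole layers. Rules that are local to layers may therefore preserve a gauge in ways that no rule local to units can. We do not know their classification.
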